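\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\PS}{\mathcal{S}}
\newcommand{\PT}{\mathcal{T}}
\newcommand{\PD}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Risk}{\mathrm{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\Esp}{\mathbf{E}}

\title{PAC-Bayes and Domain Adaptation, $k$ Voters at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Germain, Habrard, Laviolette and Morvant bound the target risk of a weighted vote by its target disagreement, its source joint error multiplied by a divergence between the domains, and the risk outside the source support. Their divergence is typically exponential in the dimension. We show that it can be replaced by the divergence between the error patterns of $k$ voters, which is never larger and can be small even for mutually singular domains. The case $k=2$ implies their theorem. For every $k$, we then determine how small a target risk this weaker information guarantees for the majority vote. The answer is an explicit function of the source margin error, of $k$, and of the margins on both domains. It is optimal up to a universal constant for bounded ratios, and up to a fractional power of a logarithm for $L^q$ ratios. We derive a PAC-Bayesian generalization bound and prove that it attains the minimax rate, both with and without unlabeled target data, up to factors polynomial in $k$ and in the logarithm of the sample size. The two rates differ: in this setting, controlling the target disagreement improves the exponent of the rate.
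\end{abstract}

\section{Introduction}

Consider a panel of physicians who move to a new hospital. Complete patient files from the two hospitals are easy to tell apart, because thousands of small differences add up. Yet each physician looks at a few measurements only, and any handful of them make mistakes in much the same patterns as before. One would like to conclude that the vote of the whole panel remains reliable. This is a question of \emph{unsupervised domain adaptation}, where a learner receives labeled data from a source domain and unlabeled data from a target domain, and is evaluated on the latter.

\subsection{Approaches to Measure the Shift}

A first family of bounds adds to the source risk a divergence that depends on the hypothesis class, together with an adaptability term \cite{bendavid}. Recent members include the multiclass PAC-Bayesian bounds of Sicilia et al.\ \cite{sicilia} and the $f$-domain discrepancy bounds of Wang and Mao \cite{wangmao}. Unless it is localized, an additive divergence does not vanish with the source error.

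A second family, in general incomparable with the first, multiplies a power of the source error by a norm of the density ratio \cite{mansour}. The main theorem of Germain et al.\ \cite{dalc,germain}, recalled below as Theorem~\ref{thm:old}, belongs to it. Optimal ways to convert such a divergence into a risk bound are now known \cite{agrawal,duchi}. However, they still compare the \emph{entire} distributions. Under independent shifts of many features, the source sample they require is exponential in the number of features.

A third line of work dispenses with the density ratio. The transfer exponents of Hanneke and Kpotufe \cite{hanneke} postulate an inequality between the source and target excess risks of every predictor, which here would mean every majority vote. Dong and Ma \cite{dongma} derive such an inequality for the squared loss of additive models, from ratios of marginals and a spectral condition. Kalavasis et al.\ \cite{kalavasis} derive one for low-degree polynomials.

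\subsection{A Committee Standpoint}

We keep the multiplicative form of Theorem~\ref{thm:old}, but compare the domains only through \emph{committees} of $k$ voters. The majority vote may involve infinitely many voters, so its risk is not among the quantities being compared. The problem is to find how much the committees say about it.

Two ingredients of our approach are classical. Replacing a vote by a sampled committee goes back to Schapire et al.\ \cite{schapire}, and to Langford et al.\ \cite{langford} in the PAC-Bayesian setting. Imposing a density ratio condition only on tests built from a few simple functions is the idea of \emph{pseudodensity}, from the dense model theorem \cite{reingold,impagliazzo}. These ideas suggest that committees of size about $\gamma^{-2}\ln(1/\eps)$ suffice for a vote with margin $\gamma$ and margin error $\eps$. To our knowledge, the sharp bound for every $k$, including all sizes below this threshold, and the resulting minimax rates are new.

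\subsection{Paper Structure and Novelties}

Our contributions are the following.
\begin{itemize}
\item Theorem~\ref{thm:main} strengthens Theorem~\ref{thm:old} with no additional assumption. It also bounds the target risk of the majority vote for every committee size, through an explicit function $\Psi$.
\item Theorem~\ref{thm:pb} is its empirical version, valid for all posteriors simultaneously.
\item Theorem~\ref{thm:sharp} shows that $\Psi$ cannot be improved.
\item Theorem~\ref{thm:minimax} gives the minimax rates with and without unlabeled target data. In one instance with $m$ examples, they are $m^{-0.79\ldots}$ and $m^{-1/2}$, up to logarithms.
\end{itemize}
Section~\ref{sec:related} recalls the earlier results. Section~\ref{sec:bound} presents the new domain adaptation bound, Section~\ref{sec:pb} its generalization guarantee, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:examples} specializes the analysis to linear classifiers and decision stumps, and Section~\ref{sec:conclusion} concludes.

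\section{Domain Adaptation and PAC-Bayes Related Works}
\label{sec:related}

\subsection{Notations and Setting}

The source $\PS$ and the target $\PT$ are distributions on $X\times\{-1,+1\}$, and $\PT_X$ is the marginal of $\PT$ on $X$. Let $\Hcal$ be a set of voters $h:X\to\{-1,+1\}$, with a prior $\pi$. For a posterior $\rho$ on $\Hcal$, put
\[
f_\rho(x)=\Esp_{h\sim\rho}h(x),\qquad W_\rho(x,y)=\Pr_{h\sim\rho}\big(h(x)\neq y\big)=\tfrac12\big(1-yf_\rho(x)\big).
\]
On a domain $\PD$, the Gibbs classifier has risk $\Risk_\PD(G_\rho)=\Esp_\PD W_\rho$. The majority vote has risk $\Risk_\PD(B_\rho)=\PD(W_\rho\ge\frac12)$, so ties count as errors. The expected disagreement and joint error are $\dd_\PD(\rho)=2\Esp_\PD W_\rho(1-W_\rho)$ and $\ee_\PD(\rho)=\Esp_\PD W_\rho^2$. We write $\kl(v\|w)$ for the Kullback--Leibler divergence between Bernoulli laws of means $v$ and $w$.

Throughout, $q\in(1,\infty]$ and $\frac1p=1-\frac1q$. For finite measures $\nu$ and $\mu$, let $\beta_q(\nu\|\mu)=\|d\nu/d\mu\|_{L^q(\mu)}$ if $\nu\ll\mu$, and $\beta_q(\nu\|\mu)=\infty$ otherwise. A bound with an infinite divergence is void. By $L^p$ duality, $\beta_q(\nu\|\mu)$ is the smallest $\beta$ such that
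\begin{equation}\label{eq:dual}
\int g\,d\nu\ \le\ \beta\Big(\int g^p\,d\mu\Big)^{1/p}\qquad\text{for all measurable } g\ge0 .
\end{equation}
For a measurable set $A$ of labeled examples, $\PT_A$ is the unnormalized restriction of $\PT$ to $A$, and
\[
\eta_A=\sup_{h\in\Hcal}\ \PT\big((x,y)\notin A,\ h(x)\ne y\big).
\]

\subsection{The Bound of Germain et al.}

Let $A_0$ be the source support. Precisely, $A_0$ is a set of full $\PS$-measure such that $\PT_{A_0}\ll\PS$.

\begin{theorem}[{Germain et al.\ \cite[Theorem 5]{germain}}]\label{thm:old}
For every posterior $\rho$,
\[
\Risk_\PT(G_\rho)\ \le\ \tfrac12\dd_\PT(\rho)+\beta_q(\PT_{A_0}\|\PS)\,\big[\ee_\PS(\rho)\big]^{1-\frac1q}+\eta_{A_0}.
\]
\end{theorem}

The majority vote is then handled through $\Risk_\PT(B_\rho)\le2\Risk_\PT(G_\rho)$.\footnote{The theorem is stated in \cite{germain} for $q>0$, but its proof uses H\"older's inequality and needs $q\ge1$.} Three features limit this result. The divergence multiplies over independent features. Target mass outside the source support is given up. Finally, $\dd_\PT(\rho)$ and $\ee_\PS(\rho)$ stay large when the voters are weak, even if their vote is perfect.

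\subsection{A PAC-Bayesian Theorem for Committees}

We use Catoni's theorem \cite{catoni} in the form of \cite[Theorem 6]{germain}, with parameter $\alpha=1$. We apply it to $\Hcal^n$, where $\KL(\rho^n\|\pi^n)=n\KL(\rho\|\pi)$.

\begin{theorem}[Catoni]\label{thm:catoni}
Fix $n\ge1$, a loss $\ell(h_1,\dots,h_n,x,y)\in[0,1]$ and $\delta\in(0,1]$. Let $\widehat\PD$ be the empirical law of $m$ independent draws from $\PD$. With probability at least $1-\delta$, for all $\rho$,
\[
\Esp_{\PD}\Esp_{\rho^n}\ell\ \le\ c_0\left[\Esp_{\widehat\PD}\Esp_{\rho^n}\ell+\frac{n\KL(\rho\|\pi)+\ln\frac1\delta}{m}\right],\qquad c_0=\frac1{1-e^{-1}}<1.6 .
\]
\end{theorem}

\section{A New Domain Adaptation Bound}
\label{sec:bound}

\subsection{A Domains' Divergence Seen by $k$ Voters}

Fix an integer $k\ge1$ and a set $A$. Given an example $(x,y)$, draw $h_1,\dots,h_k$ independently from $\rho$, and let $N$ be the number of them that err. For a measure $\PD$ on examples, let $\PD^{\rho,k}$ be the resulting measure of $N$ on $\{0,\dots,k\}$. For a fixed tuple $\mathbf h\in\Hcal^k$, let $\PD^{\mathbf h}$ be the image of $\PD$ under the error pattern $(\mathbf 1[h_i(x)\ne y])_{i\le k}$.

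\begin{definition}
The \emph{committee divergences} of order $k$ are
\[
\beta_{q,k}(\rho)=\beta_q\big(\PT_A^{\rho,k}\,\big\|\,\PS^{\rho,k}\big),\qquad
\beta_{q,k}(\Hcal)=\sup_{\mathbf h\in\Hcal^k}\beta_q\big(\PT_A^{\mathbf h}\,\big\|\,\PS^{\mathbf h}\big).
\]
\end{definition}

\begin{proposition}\label{prop:chain}
For every $\rho$, we have $\beta_{q,k}(\rho)\le\beta_{q,k}(\Hcal)\le\beta_{q,k+1}(\Hcal)\le\beta_q(\PT_A\|\PS)$.
\end{proposition}

\begin{proof}
The error pattern is a function of the example. A shorter pattern and the number of errors are functions of the pattern. Apply Lemma~\ref{lem:tools}(a) of Appendix~\ref{app:tools}. For the first inequality, also average over $\mathbf h\sim\rho^k$ by Lemma~\ref{lem:tools}(b).
\end{proof}

We state upper bounds with $\beta_{q,k}(\rho)$. They therefore hold with $\beta_{q,k}(\Hcal)$, which, like the divergence of Theorem~\ref{thm:old}, does not depend on the learned posterior. Our lower bounds use $\beta_{q,k}(\Hcal)$. Since we no longer need $\PT_A\ll\PS$, the set $A$ can be the whole space, and then $\eta_A=0$.

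\subsection{The Domain Adaptation Bound}

For the Gibbs classifier, we use the quantities
\[
\dd^{(k)}_\PD(\rho)=\tfrac2k\Esp\min\{N,k-N\},\qquad \ee^{(k)}_\PD(\rho)=\Esp\big(\tfrac{2N}k-1\big)_+,\qquad N\sim\PD^{\rho,k}.
\]
The first needs no labels. For $k=2$, they are $\dd_\PD(\rho)$ and $\ee_\PD(\rho)$.

For the majority vote, fix a source margin $\gamma\in(0,\frac12]$ and a target margin $\tau\in[0,\frac12]$, and put
\[
\eps_\gamma(\rho)=\PS\big(yf_\rho(x)<\gamma\big),\qquad u_\tau(\rho)=\PT_X\big(|f_\rho(x)|<\tau\big).
\]
Thus $u_\tau(\rho)$ is the target mass on which the voters disagree strongly. It needs no labels and vanishes for $\tau=0$. By Markov's inequality, it is at most $2\dd_\PT(\rho)/(1-\tau^2)$. Finally, let
\[
a=\frac{1-\gamma}2,\qquad b=\frac{1+\tau}2,\qquad
\kappa_s=\Big(b^sa^{1-s}+(1-b)^s(1-a)^{1-s}\Big)^{1/s},\qquad\kappa_\infty=\frac ba .
\]
The number $\kappa_s$ is the $\beta_s$-divergence between Bernoulli laws of means $b$ and $a$. It is nondecreasing in $s$, with $\kappa_1=1$. For $\eps\in(0,1]$, define
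\begin{equation}\label{eq:Psi}
\Psi(\eps)=\Psi_{\gamma,\tau}(\eps)=\max_{1\le s\le q}\psi_s(\eps),\qquad
\psi_s(\eps)=\eps^{\frac1s-\frac1q}\,\kappa_s^{-k},\qquad
\Lambda(\eps)=1+\sqrt{2\ln\tfrac1\eps}.
\end{equation}

\begin{theorem}\label{thm:main}
For all domains $\PS$ and $\PT$, every set $A$, every $k\ge1$ and every posterior $\rho$,
\begin{equation}\label{eq:gibbs}
\Risk_\PT(G_\rho)\ \le\ \tfrac12\dd^{(k)}_\PT(\rho)+\beta_{q,k}(\rho)\,\big[\ee^{(k)}_\PS(\rho)\big]^{1-\frac1q}+\eta_A .
\end{equation}
Moreover, for every $\eps\in(0,1]$ with $\eps\ge\eps_\gamma(\rho)$,
\begin{equation}\label{eq:vote}
\Risk_\PT(B_\rho)\ \le\ u_\tau(\rho)+34\,\Lambda(\eps)^{1/q}\,\beta_{q,k}(\rho)\,\Psi(\eps)+2\eta_A .
\end{equation}
\end{theorem}

By Proposition~\ref{prop:chain}, Equation~\eqref{eq:gibbs} with $k=2$ and $A=A_0$ implies Theorem~\ref{thm:old}. Its proof is short. The work lies in Equation~\eqref{eq:vote}, which must recover a tail of $W_\rho$ from information on its binomial mixture. This is done by the next lemma, proved in Appendix~\ref{app:binomial}. We write $P_w$ for the binomial law with parameters $k$ and $w$.

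\begin{lemma}\label{lem:binomial}
Let $\mu$ and $\nu$ be measures on $[0,1]$ of mass at most one. Let $\beta,\zeta\ge0$ and $\eps\in(0,1]$ satisfy $\mu((a,1])+6\Lambda(\eps)\zeta\le\eps$. Suppose that, for every interval $I\subseteq\{0,\dots,k\}$,
\begin{equation}\label{eq:hyp}
\int P_w(I)\,d\nu(w)\ \le\ \beta\Big(\int P_w(I)\,d\mu(w)+\zeta\Big)^{1/p}.
\end{equation}
Then $\nu([b,1])\le34\,\Lambda(\eps)^{1/q}\,\beta\,\Psi(\eps)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g(N)=(2N/k-1)_+$. Since $N/k=\min\{N,k-N\}/k+g(N)$, we have
\[
\Risk_\PT(G_\rho)=\tfrac12\dd^{(k)}_\PT(\rho)+\Esp_\PT g(N).
\]
By \eqref{eq:dual} and $g^p\le g$, the examples in $A$ contribute at most $\beta_{q,k}(\rho)[\ee^{(k)}_\PS(\rho)]^{1/p}$ to the last term. Since $g(N)\le N/k$, the others contribute at most $\Esp_\PT[\mathbf 1_{A^c}W_\rho]\le\eta_A$. This proves \eqref{eq:gibbs}.

Now let $\mu$ and $\nu$ be the images of $\PS$ and $\PT_A$ under $W_\rho$. An error of $B_\rho$ with $|f_\rho|\ge\tau$ has $W_\rho\ge b$. The errors outside $A$ have mass at most $2\Esp_\PT[\mathbf 1_{A^c}W_\rho]$. Hence
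\begin{equation}\label{eq:split}
\Risk_\PT(B_\rho)\ \le\ u_\tau(\rho)+\nu([b,1])+2\eta_A .
\end{equation}
Given the example, $N$ has law $P_{W_\rho}$. So \eqref{eq:dual}, applied to $\mathbf 1_I$, gives \eqref{eq:hyp} with $\zeta=0$ and $\beta=\beta_{q,k}(\rho)$. As $\mu((a,1])=\eps_\gamma(\rho)$, Lemma~\ref{lem:binomial} gives \eqref{eq:vote}.
\end{proof}

\subsection{Meaningful Quantities}

The function $\Psi$ describes the price of comparing the domains through small committees.

\begin{proposition}\label{prop:Psi}
The following hold.
\begin{enumerate}
\item[(a)] $\Psi$ is nondecreasing, $\Psi(\eps)\ge\eps^{1-1/q}$, and $\Psi(c\eps)\le c\Psi(\eps)$ for $1\le c\le1/\eps$.
\item[(b)] $\Psi(\eps)=\eps^{1-1/q}$ if and only if $k\,\kl(b\|a)\ge\ln\frac1\eps$.
\item[(c)] $\Psi(\eps)=\kappa_q^{-k}$ whenever $\eps\le a^k$.
\item[(d)] Fix $\eps=e^{-\lambda}$. If $k\to\infty$ and $(\gamma+\tau)\sqrt k\to\xi\in(0,\infty)$, then
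\[
-\ln\Psi(\eps)\ \longrightarrow\
\begin{cases}
(q-1)\,\xi^2/2&\text{if }\xi\le\sqrt{2\lambda}/q,\\
\xi\sqrt{2\lambda}-\xi^2/2-\lambda/q&\text{if }\sqrt{2\lambda}/q\le\xi\le\sqrt{2\lambda},\\
(1-1/q)\,\lambda&\text{if }\xi\ge\sqrt{2\lambda}.
\end{cases}
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Item (a) is read from \eqref{eq:Psi}.

For (b), write $\ln\kappa_s=(1-\frac1s)r_s$, where $r_s$ is the R\'enyi divergence of order $s$ between the two Bernoulli laws. Then $\psi_s/\psi_1=(e^{-kr_s}/\eps)^{1-1/s}$, and $r_s$ decreases to $\kl(b\|a)$ as $s\downarrow1$.

For (c), keeping only the first term of $\kappa_s^s$ gives $\kappa_\infty\le a^{-1/s}\kappa_s$. Hence, for $s<q$, we have $\kappa_q\le\kappa_s^{s/q}\kappa_\infty^{1-s/q}\le a^{1/q-1/s}\kappa_s$. Thus $\psi_s(\eps)\le\kappa_q^{-k}=\psi_q(\eps)$ when $\eps\le a^k$.

For (d), a Taylor expansion gives $k\ln\kappa_s\to(s-1)\xi^2/2$, uniformly for bounded $s$. When $q=\infty$, large values of $s$ can be ignored because $\psi_s\le\kappa_{s_0}^{-k}$ for $s\ge s_0$. It remains to minimize $\lambda/s-\lambda/q+(s-1)\xi^2/2$ over $[1,q]$. The unconstrained minimizer is $s=\sqrt{2\lambda}/\xi$.
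\end{proof}

By Pinsker's inequality, $\kl(b\|a)\ge(\gamma+\tau)^2/2$. So the exponent $1-\frac1q$ of Theorem~\ref{thm:old} is kept as soon as $k\ge2(\gamma+\tau)^{-2}\ln\frac1\eps$, whatever the dimension and the number of voters. Below the threshold in (b), the guarantee degrades gradually. For instance, with $q=\infty$ and committees of size about $(\gamma+\tau)^{-2}$, item (d) gives a decay like $\exp(-\xi\sqrt{2\ln(1/\eps)})$. Note also that the unlabeled margin $\tau$ enters (d) exactly as the labeled margin $\gamma$ does.

\section{PAC-Bayesian Generalization Guarantees}
\label{sec:pb}

The generalization bound of \cite[Theorem 8]{germain} uses Theorem~\ref{thm:old} as a black box. By \eqref{eq:gibbs}, it therefore holds with $\beta_{\infty,2}(\Hcal)$ and $\eta_A$. We now give the empirical form of \eqref{eq:vote}. Let $\widehat\eps_\gamma(\rho)$ and $\widehat u_\tau(\rho)$ be the empirical values of $\eps_\gamma(\rho)$ and $u_\tau(\rho)$ on $m_s$ labeled source examples and $m_t$ unlabeled target examples, all drawn independently.

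\begin{theorem}\label{thm:pb}
Fix $A,k,q,\gamma,\tau$, a prior $\pi$ and $\delta\in(0,1]$. Let $\Lambda=\Lambda(1/m_s)$ and $n=\lceil8k^2\ln(4m_t)\rceil$. With probability at least $1-\delta$, for every posterior $\rho$,
\[
\Risk_\PT(B_\rho)\ \le\ 2\widehat u_\tau(\rho)+\frac{2n\KL(\rho\|\pi)+2\ln\frac2\delta+1}{m_t}
+150\,\Lambda^{1/q}\,\beta_{q,k}(\rho)\,\Psi(\widehat\eps\,)+2\eta_A,
\]
where
\[
\widehat\eps=\min\left\{1,\ \widehat\eps_\gamma(\rho)+6\Lambda\,\frac{k\KL(\rho\|\pi)+\ln\frac{2(k+1)^2}{\delta}}{m_s}\right\}.
\]
If $\tau\le1/k$, the first two terms can be dropped and no target sample is needed.
\end{theorem}

\begin{proof}
Let $\tau'=\max\{0,\tau-\frac1k\}$ and $b'=\frac{1+\tau'}2$. We bound the first two terms of \eqref{eq:split} at margin $\tau'$.

\smallskip\noindent\textbf{(i) The source term.}
Apply Theorem~\ref{thm:catoni} to the losses $\mathbf 1[N\in I]$, with a union bound over the at most $(k+1)^2$ intervals $I$. Combine the result with \eqref{eq:dual}. With probability at least $1-\frac\delta2$, for all $\rho$, condition \eqref{eq:hyp} then holds with $\mu$ the empirical source law of $W_\rho$, with $\nu$ as in \eqref{eq:split}, and with
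\[
\beta=c_0\,\beta_{q,k}(\rho),\qquad\zeta=\frac{k\KL(\rho\|\pi)+\ln\frac{2(k+1)^2}{\delta}}{m_s}.
\]
Since $\widehat\eps\ge1/m_s$, we have $\Lambda(\widehat\eps\,)\le\Lambda$. If $\widehat\eps<1$, Lemma~\ref{lem:binomial} gives
\[
\nu([b',1])\le34c_0\,\Lambda^{1/q}\beta_{q,k}(\rho)\,\Psi_{\gamma,\tau'}(\widehat\eps\,).
\]
If $\widehat\eps=1$, the same inequality follows from \eqref{eq:dual} with $g=1$.

Replacing $b$ by $b'$ multiplies $\kappa_s$ by at least $b'/b\ge(1+\frac1k)^{-1}$. Hence $\Psi_{\gamma,\tau'}\le e\,\Psi_{\gamma,\tau}$. Finally, $34\,c_0\,e<150$.

\smallskip\noindent\textbf{(ii) The target term.}
If $\tau\le1/k$, then $u_{\tau'}(\rho)=0$. Otherwise, consider the loss
\[
\ell=\mathbf 1\Big[\,\big|\tfrac1n\textstyle\sum_{i\le n}h_i(x)\big|<\tau-\frac1{2k}\Big].
\]
We have $e^{-n/(8k^2)}\le\frac1{4m_t}$. By Hoeffding's inequality, $\Esp_{\rho^n}\ell\ge1-\frac1{2m_t}$ when $|f_\rho(x)|<\tau'$, and $\Esp_{\rho^n}\ell\le\frac1{4m_t}$ when $|f_\rho(x)|\ge\tau$. Theorem~\ref{thm:catoni} thus gives, with probability at least $1-\frac\delta2$ and for all $\rho$,
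\[
u_{\tau'}(\rho)\le\frac1{2m_t}+2\left[\widehat u_\tau(\rho)+\frac1{4m_t}+\frac{n\KL(\rho\|\pi)+\ln\frac2\delta}{m_t}\right].\qedhere
\]
\end{proof}

\section{Optimality of the Bounds}
\label{sec:lower}

From now on, $A$ is the whole space.

\subsection{Hiding Target Errors from the Committees}

Our constructions use an exponential tilting, as in the theory of error exponents for hypothesis testing \cite{hoeffding}. For finite $s\ge1$, put $t_s=b^sa^{1-s}/\kappa_s^s\in[b,1)$. Then
\begin{equation}\label{eq:tilt}
b=\kappa_s\,a^{1-\frac1s}\,t_s^{\frac1s},\qquad 1-b=\kappa_s\,(1-a)^{1-\frac1s}(1-t_s)^{\frac1s}.
\end{equation}
Let $Q_w$ be the law of $l$ independent Bernoulli variables of mean $w$. The next lemma shows that a source region of mass $\eps$ can conceal a much larger target region from the committees.

\begin{lemma}\label{lem:tilt}
For every $\eps\in(0,1]$, there is $t\in[b,1)$ such that $\beta_q(Q_b\,\|\,Q_a+\eps Q_t)\le2/\Psi(\eps)$ for all $l\le k$.
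\end{lemma}

\begin{proof}
By continuity, there is a finite $s\in[1,q]$ with $\psi_s(\eps)\ge\Psi(\eps)/2$. Take $t=t_s$. By \eqref{eq:tilt}, pointwise on $\{0,1\}^l$,
\[
Q_b=\kappa_s^l\,\eps^{\frac1q-\frac1s}\,Q_a^{1-\frac1s}(\eps Q_t)^{\frac1s-\frac1q}Q_t^{\frac1q}
\ \le\ \psi_s(\eps)^{-1}(Q_a+\eps Q_t)^{\frac1p}\,Q_t^{\frac1q}.
\]
H\"older's inequality then gives \eqref{eq:dual} with $\beta=1/\psi_s(\eps)$.
\end{proof}

To obtain exact margins with finitely many voters, we use error patterns of fixed weight. For even $n$, let $U_w$ be uniform on the strings of $\{0,1\}^n$ with $\lfloor wn\rfloor$ ones if $w\le\frac12$, and with $\lceil wn\rceil$ ones otherwise. Complementing all bits maps $U_w$ to $U_{1-w}$.

As $n\to\infty$, the law of $l$ distinct coordinates under $U_w$ tends to $Q_w$. On a finite set, $\beta_q$ is continuous at every pair whose second measure has full support. So a strict bound on the divergences of finitely many such limiting pairs also holds for large $n$.

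\subsection{Optimality of the Domain Adaptation Bound}

\begin{theorem}\label{thm:sharp}
For all $k,q,\gamma,\tau$, every $\eps\in(0,1]$ and every $\beta\ge2$, there are a finite set $\Hcal$, domains $\PS$ and $\PT$, and a posterior $\rho$ such that
\[
\beta_{q,k}(\Hcal)\le\beta,\qquad\eps_\gamma(\rho)\le\eps,\qquad u_\tau(\rho)=0,\qquad\Risk_\PT(B_\rho)=\min\{1,\beta\Psi(\eps)/50\}.
\]
\end{theorem}

\begin{proof}
Let $X=\{-1,+1\}^n$, let the voters be the $n$ coordinates, and let $\rho$ be uniform. Draw $y$ uniformly, draw an independent error pattern $z\in\{0,1\}^n$, and set $x=y(1-2z)$. Take $t$ from Lemma~\ref{lem:tilt} and $r=\min\{1,\beta\Psi(\eps)/50\}$. The law of $z$ is
\[
\big(1-\tfrac{1+\eps}8\big)U_0+\tfrac18(U_a+\eps U_t)\ \text{ under }\PS,\qquad(1-r)U_0+rU_b\ \text{ under }\PT .
\]
Then $\eps_\gamma(\rho)=\eps/8$, $u_\tau(\rho)=0$ and $\Risk_\PT(B_\rho)=r$.

A committee reads $l\le k$ distinct coordinates. The limiting source law of these coordinates dominates both $\frac34Q_0$ and $\frac18(Q_a+\eps Q_t)$. By Lemmas~\ref{lem:tilt} and~\ref{lem:tools}(c), the limiting divergence is at most
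\[
\frac43+\frac{16r}{\Psi(\eps)}\le\frac43+0.32\,\beta<\beta .
\]
It remains to take $n$ large.
\end{proof}

The middle term of \eqref{eq:vote} is therefore optimal up to a universal constant when $q=\infty$, and up to $O(\Lambda(\eps)^{1/q})$ in general. Neither factor depends on $k$, $\gamma$ or $\tau$.

\subsection{Minimax Rates and the Value of Unlabeled Target Data}

Theorem~\ref{thm:sharp} concerns a given vote, and leaves open whether another learner could do better. For a finite set $\Hcal$ with prior $\pi$, call $(\PS,\PT)$ \emph{admissible} if
\begin{itemize}
\item $\beta_{q,k}(\Hcal)\le\beta$, and
\item some $\rho^*$ with $\KL(\rho^*\|\pi)\le K$ has $yf_{\rho^*}(x)\ge\gamma$ almost surely on both domains.
\end{itemize}
In particular, covariate shift holds. Define
\[
\mathfrak R_{ST}=\sup_{X,\Hcal,\pi}\ \inf_{\widehat h}\ \sup_{(\PS,\PT)\text{ admissible}}\ \Esp\Risk_\PT(\widehat h).
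\]
Here $\widehat h$ is any classifier, possibly randomized, built from $m$ labeled source examples and $m$ unlabeled target examples. Define $\mathfrak R_S$ in the same way for learners that receive the source sample only.

\begin{theorem}\label{thm:minimax}
There is a universal constant $C$ such that, for all $k,q,\gamma$, all $\beta\ge2$, $m\ge2$ and $1\le K\le m$,
\[
\tfrac1{128}\min\big\{1,\beta\,\Psi_{\gamma,\gamma}(\tfrac Km)\big\}\ \le\ \mathfrak R_{ST}\ \le\ C(k\ln m)^2\,\beta\,\Psi_{\gamma,\gamma}(\tfrac Km).
\]
The lower bound holds even if the learner knows $\PT_X$. If moreover $K\ge3k$, then
\[
\tfrac1{384k}\min\big\{1,\beta\,\Psi_{\gamma,0}(\tfrac Km)\big\}\ \le\ \mathfrak R_{S}\ \le\ C(k\ln m)^2\,\beta\,\Psi_{\gamma,0}(\tfrac Km).
\]
\end{theorem}

\begin{proof}
Take $\tau=\gamma$ for $\mathfrak R_{ST}$ and $\tau=0$ for $\mathfrak R_S$.

\smallskip\noindent\textbf{(i) Upper bounds.}
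Output $B_\rho$ for any $\rho$ with $\KL(\rho\|\pi)\le K$ and $\widehat\eps_\gamma(\rho)=\widehat u_\tau(\rho)=0$. Almost surely, $\rho^*$ meets these constraints. When $\tau=0$, they do not involve the target sample.

Apply Theorem~\ref{thm:pb} with $\delta=1/m$. We have $\widehat\eps=O(k\ln^{3/2}m)\,K/m$. By Proposition~\ref{prop:Psi}(a), the source term is $O(k\ln^2m)\,\beta\Psi(K/m)$. The target term and the failure probability add $O(k^2\ln m)\,K/m$, and $K/m\le\Psi(K/m)$.

\smallskip\noindent\textbf{(ii) A family of tasks.}
Let $(J,g)=(2,1)$ for $\mathfrak R_{ST}$ and $(J,g)=(8^k,3k)$ for $\mathfrak R_S$. In both cases $\ln J\le g\le K$. Put
\[
L=\Big\lfloor\frac Kg\Big\rfloor\ge\frac K{2g},\qquad\eps=\frac K{8gm}\le\frac18,\qquad r=\min\Big\{1,\frac{\beta\Psi(\eps)}6\Big\},
\]
and take $t$ from Lemma~\ref{lem:tilt}. Write $[L]=\{1,\dots,L\}$.

An input is a pair $(j,V)$, with a block index $j\in[L]$ and a matrix $V\in\{-1,+1\}^{J\times n}$. The voters are
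\[
h_{\sigma,i}(j,V)=V_{\sigma_j,i},\qquad\sigma\in[J]^L,\ i\in[n],
\]
and $\pi$ is uniform. The posterior $\rho_\sigma$, uniform on $\{h_{\sigma,i}:i\in[n]\}$, has $\KL(\rho_\sigma\|\pi)=L\ln J\le K$.

Given $\sigma$, an example is generated by drawing $j$ and $y$ uniformly, drawing a binary matrix $Z$ independently of $y$, and setting $V=y(1-2Z)$. Row $\sigma_j$ of $Z$ has law $U_a$. The other rows depend on the type of the example:
\begin{itemize}
\item \emph{ordinary}: each has law $U_a$;
\item \emph{revealing}: each has law $U_t$;
\item \emph{ambiguous}: one of them, the \emph{decoy}, is chosen uniformly and has law $U_{1-a}$, while the remaining $J-2$ have law $U_{1/2}$.
\end{itemize}
Given these choices, the rows are independent. Under $\PS_\sigma$, an example is revealing with probability $\eps$ and ordinary otherwise. Under $\PT_\sigma$, it is ambiguous with probability $r$ and ordinary otherwise. On both domains, $\rho_\sigma$ has margin at least $\gamma$.

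\smallskip\noindent\textbf{(iii) Admissibility.}
Fix a committee. By Lemma~\ref{lem:tools}(b), we may also fix the block $j$. The error pattern is then a function of at most $k$ entries of $Z$. Row $\sigma_j$ has the same law on both domains and is independent of the other rows. By Lemma~\ref{lem:tools}(a), it suffices to treat the $l\le k$ distinct entries outside that row. Their law depends only on how many lie in each row, so the number of cases is bounded independently of $n$.

The limiting source law of these entries is $(1-\eps)Q_a+\eps Q_t\ge\frac78(Q_a+\eps Q_t)$. We claim that their limiting target law is at most $Q_a+rQ_b$.

For $J=2$, this is clear because $1-a=b$. For $J=8^k$, we have $b=\frac12$. The decoy row is read with probability at most $k/(J-1)\le4^{-k}$. When it is not read, the limiting law of an ambiguous example is $Q_b$. Every pattern has $Q_a$-probability at least $4^{-k}$. So ambiguous examples have limiting law at most $Q_b+Q_a$, which proves the claim.

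By Lemmas~\ref{lem:tilt} and~\ref{lem:tools}(c), the limiting divergence is at most
\[
\frac87\Big(1+\frac{2r}{\Psi(\eps)}\Big)\le\frac87\Big(1+\frac\beta3\Big)<\beta .
\]
Thus all pairs $(\PS_\sigma,\PT_\sigma)$ are admissible for large $n$.

\smallskip\noindent\textbf{(iv) The risk of any learner.}
We follow Assouad's method and draw $\sigma$ uniformly. For an ambiguous example in block $j$, the map
\[
(y,\ Z,\ \sigma_j,\ \text{decoy})\ \longmapsto\ (-y,\ 1-Z,\ \text{decoy},\ \sigma_j)
\]
preserves the joint law and leaves $V$ unchanged. So the label of such an example is uniform given its input. For $J=2$, the same map shows that the marginal of $\PT_\sigma$ on $X$ does not depend on $\sigma$. In both cases, the source sample is therefore the learner's only training information on $\sigma$.

Let $F_j$ be the event that the source sample has no revealing example in block $j$. It is independent of $\sigma$ and has probability at least $1-m\eps/L\ge\frac34$. The law of an ordinary example does not depend on $\sigma$. Hence, given $F_j$, the sample is independent of $\sigma_j$ and of a test example from block $j$.

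Given $F_j$, the learner thus errs with probability $\frac12$ on an ambiguous test example from block $j$. Summing over $j$, its average risk is at least $L\cdot\frac rL\cdot\frac34\cdot\frac12=\frac{3r}8$. Finally, $\Psi(\eps)\ge\Psi(K/m)/(8g)$ by Proposition~\ref{prop:Psi}(a). Therefore $\frac{3r}8\ge\frac1{128g}\min\{1,\beta\Psi(K/m)\}$.
\end{proof}

Once $k\ge2\gamma^{-2}\ln m$, both $\Psi_{\gamma,\gamma}(K/m)$ and $\Psi_{\gamma,0}(K/m)$ equal $(K/m)^{1-1/q}$. By Proposition~\ref{prop:chain}, the upper bounds may then be applied at order $\lceil2\gamma^{-2}\ln m\rceil$, while $\mathfrak R_S\ge\mathfrak R_{ST}$. So, for a fixed margin, both minimax risks are determined up to a power of $\ln m$. For smaller committees, they separate.

\begin{corollary}
Let $q=\infty$, $\beta=2$, $\gamma=\frac12$, $m=4^k$ and $K=3k$. As $k\to\infty$,
\[
\mathfrak R_S=m^{-1/2+o(1)}\qquad\text{and}\qquad\mathfrak R_{ST}=m^{-\log_43+o(1)} .
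\]
\end{corollary}

\begin{proof}
Here $1/m=a^k$. Proposition~\ref{prop:Psi}(c) gives $\Psi_{\gamma,0}(1/m)=2^{-k}$ and $\Psi_{\gamma,\gamma}(1/m)=3^{-k}$. By Proposition~\ref{prop:Psi}(a), replacing $1/m$ by $K/m$ changes these values by a factor of at most $K$. Apply Theorem~\ref{thm:minimax}.
\end{proof}

This supports the principle behind the algorithm \textsc{dalc} of \cite{dalc,germain}, which seeks a vote with low target disagreement. Here a learner that follows this principle beats every source-only learner by a polynomial factor in the worst case.

\section{Specialization to Linear Classifiers and Decision Stumps}
\label{sec:examples}

\subsection{Linear Classifiers and Disjoint Supports}

As in \cite{germain}, let $\rho_{\mathbf w}=\mathcal N(\mathbf w,I)$ be a Gaussian posterior over linear classifiers, on nonzero inputs. Consider a target obtained by reweighting the source and then moving its points. Shifts of this kind are also studied by Yam and Lau \cite{yam}.

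\begin{corollary}
Let $q<\infty$ and let $\PT'\le\beta\PS$ be a domain. Suppose that $(x,y)\sim\PT$ and $(x',y')\sim\PT'$ can be coupled so that $\big\|\frac{yx}{\|x\|}-\frac{y'x'}{\|x'\|}\big\|\le\Delta$ almost surely. Then
\[
\beta_{q,k}(\rho_{\mathbf w})\le\beta^{1-1/q}\,e^{(q-1)k\|\mathbf w\|^2\Delta^2/2}.
\]
In particular,
\[
\Risk_\PT(G_{\rho_{\mathbf w}})\le\tfrac12\dd_\PT(\rho_{\mathbf w})+e^{(q-1)\|\mathbf w\|^2\Delta^2}\big[\beta\,\ee_\PS(\rho_{\mathbf w})\big]^{1-1/q}.
\]
\end{corollary}

\begin{proof}
Given an example, $N$ counts the negative coordinates of a $k$-dimensional Gaussian vector with identity covariance, whose coordinates all have mean $y\,\mathbf w\cdot x/\|x\|$. For coupled examples, the two mean vectors are at distance at most $D=\sqrt k\,\|\mathbf w\|\Delta$. The $\beta_q$-divergence of the two Gaussians is therefore at most $e^{(q-1)D^2/2}$. Apply the three items of Lemma~\ref{lem:tools}, and then \eqref{eq:gibbs} with $k=2$.
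\end{proof}

An arbitrarily small move can make the supports disjoint. Then $\eta_{A_0}\ge\frac12$, because $\Hcal$ is symmetric, and Theorem~\ref{thm:old} does no better than random guessing. The bound above is continuous in $\Delta$.

\subsection{Illustration on a Toy Problem}

Let $y$ be uniform and $x\in\{-1,+1\}^d$. Each feature differs from $y$ independently, with probability $0.20$ on the source and $0.21$ on the target. The voters are the $d$ coordinates, $\rho=\pi$ is uniform, and we have $m$ source examples.

For every $q$, we have $\beta_q(\PT\|\PS)\ge e^{cd(1-1/q)}$ with $c=\kl(0.21\|0.20)$. Since $\ee_\PS(\rho)\ge0.04$, Theorem~\ref{thm:old} is vacuous for large $d$. Optimizing over the whole divergence ball does not help either. As long as $m\le e^{cd}$, that ball contains the source conditioned on any event of probability at least $1/m$.

In contrast, $\beta_{\infty,k}(\Hcal)\le1.05^k$. Take $q=\infty$, $\gamma=\frac12$, $\tau=0$ and $k=\lceil7\ln m\rceil$. Then $\Psi(\widehat\eps\,)=\widehat\eps$ by Proposition~\ref{prop:Psi}(b), and $1.05^k\le1.05\,m^{0.342}$. Hoeffding's inequality gives $\Esp\widehat\eps_\gamma(\rho)\le e^{-d/200}$. For fixed $\delta$, the bound of Theorem~\ref{thm:pb} thus has expectation $O(m^{-0.65})$, uniformly over all $d\ge200\ln m$.

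\section{Conclusion and Future Work}
\label{sec:conclusion}

The multiplicative bound of Germain et al.\ does not require comparing whole distributions. Comparing the errors of $k$ voters is enough, and the function $\Psi$ describes what such a comparison guarantees. It also gives the minimax rates, and shows that the target disagreement can change their exponent.

Several questions remain. Like the original divergence, the committee divergence depends on target labels, so it must be assumed, derived from a model of the shift, or tuned. We have not closed the gap $\Lambda^{1/q}$ for finite $q$. We have also not closed the gap in Theorem~\ref{thm:minimax}, which is polynomial in $k\ln m$ and matters when $\gamma$ is polynomially small in $m$. Lastly, the constraint $\widehat u_\tau(\rho)=0$ is not convex, and we do not know whether the faster rate can be reached efficiently.

\appendix

\section{Some Tools}
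\label{app:tools}

\begin{lemma}\label{lem:tools}
The divergence $\beta_q$ has the following properties.
\begin{enumerate}
\item[(a)] Applying one Markov kernel to both measures does not increase it.
\item[(b)] If $\beta_q(\nu_\omega\|\mu_\omega)\le\beta$ for all $\omega$, then $\beta_q(\Esp_\omega\nu_\omega\|\Esp_\omega\mu_\omega)\le\beta$ for any law of $\omega$.
\item[(c)] $\beta_q(\nu\|\mu)$ is monotone, subadditive and positively homogeneous in $\nu$. If $\mu\ge c\mu'$ with $c>0$, then $\beta_q(\nu\|\mu)\le c^{-1/p}\beta_q(\nu\|\mu')$.
\end{enumerate}
\end{lemma}

\begin{proof}
These standard facts follow from \eqref{eq:dual}. For (a), use the convexity of $z\mapsto z^p$. For (b), use the concavity of $z\mapsto z^{1/p}$. Item (c) is immediate.
\end{proof}

\begin{lemma}[from Zubkov and Serov \cite{zubkov}]\label{lem:zs}
Let $w\in(0,1)$, let $j$ be an integer with $kw\le j\le k$, and let $z=\sqrt{2k\,\kl(j/k\|w)}$. With $\Phi$ the standard normal distribution function,
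\[
P_w([j,k])\ \ge\ 1-\Phi(z)\ \ge\ \frac{e^{-z^2/2}}{\sqrt{2\pi}\,(1+z)} .
\]
\end{lemma}

For $j<k$, the first inequality is their upper bound on $P_w([0,j-1])$. For $j=k$, it holds because $P_w(k)=e^{-z^2/2}$. The second is the usual Mills ratio estimate. Taking $w=j/k$ gives $P_{j/k}([j,k])\ge\frac12$, which is also true for $j\in\{0,k\}$.

\section{Proof of Lemma~\ref{lem:binomial}}
\label{app:binomial}

Write $\Lambda=\Lambda(\eps)$, $D_a(v)=k\,\kl(v\|a)$ and $D_b(v)=k\,\kl(v\|b)$. Recall that $\frac14\le a<\frac12\le b\le\frac34$. On $[b,1]$, both functions increase and $D_b\le D_a$. We choose a threshold, control the mass of $\nu$ above it with a tail event, and control the mass below it with a narrow window.

\paragraph{Step 1: the threshold.}
We claim that there is $t\in[b,1]$ such that $M=e^{D_b(t)}$ and $\theta=\max\{\eps,e^{-D_a(t)}\}$ satisfy
\begin{equation}\label{eq:choice}
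M\theta^{1/p}\le\Psi(\eps)\qquad\text{and}\qquad D_b(t)\le\ln\tfrac1\eps .
\end{equation}
The map $s\mapsto t_s$ increases continuously from $t_1=b$ to $t_\infty=1$. Take logarithms in the two identities of \eqref{eq:tilt}, and average them with weights $t_s$ and $1-t_s$. This gives $k\ln\kappa_s=(1-\frac1s)D_a(t_s)-D_b(t_s)$, which also holds at $s=\infty$. Hence
\[
\psi_s(\eps)=e^{D_b(t_s)}\ \eps^{\frac1s-\frac1q}\ \big(e^{-D_a(t_s)}\big)^{1-\frac1s}.
\]
Choose $s=1$ if $D_a(b)\ge\ln\frac1\eps$. Otherwise, choose $s=q$ if $D_a(t_q)\le\ln\frac1\eps$. In the remaining case, choose $s\in(1,q)$ with $D_a(t_s)=\ln\frac1\eps$. With $t=t_s$, each case gives $\psi_s(\eps)=M\theta^{1/p}$. Moreover, $D_b(t)=0$ in the first case, and $D_b(t)\le D_a(t)\le\ln\frac1\eps$ in the other two. This proves \eqref{eq:choice}.

Put $j=\lfloor kt\rfloor$ and $v=j/k$. The function $D_a-D_b$ is affine, with slope $k\ln\frac{b(1-a)}{a(1-b)}\in(0,k\ln9]$. For $i\ge j$ we have $i/k\ge t-1/k$, and so
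\begin{equation}\label{eq:lr}
P_a(i)=e^{D_b(i/k)-D_a(i/k)}P_b(i)\ \le\ 9M\theta\,P_b(i).
\end{equation}

\paragraph{Step 2: the mass above $v$.}
The probability $P_w([j,k])$ is nondecreasing in $w$. It is at least $\frac12$ for $w\ge v$ by Lemma~\ref{lem:zs}, and at most $9M\theta$ for $w\le a$ by \eqref{eq:lr}. Apply \eqref{eq:hyp} to $[j,k]$, and use $\mu((a,1])+\zeta\le\eps\le M\theta$ and $M\ge1$. We get
\begin{equation}\label{eq:above}
\nu([v,1])\le2\beta(10M\theta)^{1/p}\le20\,\beta M\theta^{1/p}.
\end{equation}
If $v\le b$, the lemma follows. Assume from now on that $v>b$.

\paragraph{Step 3: a window carrying a constant share of the tail.}
Let
\[
I=\big\{i\in[j,k]:\ D_b(i/k)\le D_b(v)+1\big\},
\]
which is an interval starting at $j$. We claim that
\begin{equation}\label{eq:window}
P_b(I)\ge\frac1{14\Lambda M}.
\end{equation}
Since $b<v\le t$, Lemma~\ref{lem:zs} and \eqref{eq:choice} give $P_b([j,k])\ge1/(\sqrt{2\pi}\Lambda M)$. This settles the case $I=[j,k]$.

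Otherwise, let $i^*=1+\max I\le k$. For $j\le i<k$, put $l=k-i$ and
\[
\lambda_i=\ln\frac{P_b(i)}{P_b(i+1)}=\ln\frac{(i+1)(1-b)}{l\,b},
\]
which increases with $i$. Since $i(1-b)\ge lb$ and $\frac{1-b}b\ge\frac13$, we have $\lambda_i\ge\ln(1+\frac1{3l})\ge\frac1{4l}$. A direct computation, with $0\ln0=0$, gives
\[
D_b\big(\tfrac{i+1}k\big)-D_b\big(\tfrac ik\big)
=\lambda_i+i\ln\big(1+\tfrac1i\big)+(l-1)\ln\big(1-\tfrac1l\big)
\ \le\ \lambda_i+\tfrac1l\ \le\ 5\lambda_i .
\]
As $i^*\notin I$, it follows that $\sum_{i=j}^{i^*-1}\lambda_i\ge\frac15$. Because the $\lambda_i$ increase, $P_b(i^*+i)\le e^{-1/5}P_b(j+i)$ for $0\le i\le k-i^*$. Summing gives $P_b(I)\ge(1-e^{-1/5})P_b([j,k])$. Since $(1-e^{-1/5})/\sqrt{2\pi}>\frac1{14}$, this proves \eqref{eq:window}.

\paragraph{Step 4: the mass between $b$ and $v$.}
For $i\in I$, the function $w\mapsto P_w(i)$ is nondecreasing on $[0,v]$. Its maximum over $[0,1]$ is
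\[
P_{i/k}(i)=e^{D_b(i/k)}P_b(i)\le eM\,P_b(i).
\]
Consequently $\int P_w(I)\,d\nu\ge\nu([b,v))\,P_b(I)$. By \eqref{eq:lr} and \eqref{eq:window}, we also have
\[
\int P_w(I)\,d\mu+\zeta\ \le\ M\,P_b(I)\Big(9\theta+e\,\mu((a,1])+14\Lambda\zeta\Big)\ \le\ 12M\theta\,P_b(I),
\]
where we used $14\le6e$ and $\mu((a,1])+6\Lambda\zeta\le\theta$. Applying \eqref{eq:hyp} to $I$, and then \eqref{eq:window} again, yields
\[
\nu([b,v))\ \le\ \beta\,P_b(I)^{-1/q}(12M\theta)^{1/p}\ \le\ 14\,\Lambda^{1/q}\beta M\theta^{1/p}.
\]
Adding \eqref{eq:above} and using \eqref{eq:choice} completes the proof. \qed

\end{document}
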